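\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\W}{\mathrm{W}}
\renewcommand{\L}{\mathrm{L}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\X}{\mathrm{X}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\un}{\mathbf{1}}

\begin{document}

\title[Optimal convexity assumptions]{Optimal convexity assumptions for generalized
Lagrangian functionals --- Rigid operators and a Gaussian threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how far convexity can be weakened in the existence theorem of Bourdin, Odzijewicz
and Torres for $\int_a^b L(u,K[u],\dot u,K[\dot u],t)\,dt$. Here $K$ is linear and bounded
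from $\L^p$ to $\L^q$, with $1<p,q<\infty$, and $L$ is of class $C^1$ with the corresponding
polynomial growth. As in their theorem, a minimizer is required on every weakly closed set
on which the functional is coercive. If $p\neq 2$ or $q<2$, we construct a single operator
for which existence is equivalent to the convexity of $L$ in $(\dot u,K[\dot u])$. Such
operators lie arbitrarily close to every compact one. If $p=2\leq q$, there is no such
operator. In that case, for scalar problems or for $q=2$, we characterize the Lagrangians for
which existence holds for all operators of norm at most $\kappa$. They are those made convex
by a suitable quadratic form, and the sharp constant is the $\L^q$-norm of a Gaussian
variable. For systems with $q>2$ we give a necessary condition and a sufficient one, each
with an optimal constant.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

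Since the work of Riewe \cite{Rie} on dissipative systems, Lagrangians containing fractional
integrals and derivatives have been widely studied. These operators come in many versions,
and it is convenient to replace them by a general linear operator $K$, see \cite{OMT}. In this
setting, Bourdin, Odzijewicz and Torres \cite{BOT} proved the existence of minimizers for
\begin{equation}\label{functional}
\LL(u)=\int_a^b L(u,K[u],\dot u,K[\dot u],t)\,dt ,
\end{equation}
knowing only that $K$ is bounded from $\L^p$ to $\L^q$. They assume that
$L(x_1,x_2,x_3,x_4,t)$ is convex in its first four variables, and they single out this
assumption as the main restriction of the method. Under further hypotheses they reduce it to
convexity in $(x_3,x_4)$, see \cite[Theorem 4]{BOT}.

Convexity in the weakly convergent variables is the classical condition for lower
semicontinuity, and it is necessary when these variables can be chosen independently
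\cite{Dac,Iof}. In \eqref{functional} they cannot: $\dot u$ determines $K[\dot u]$ and
controls its norm. One may therefore expect some convexity in $x_3$ to compensate for a little
concavity in $x_4$. Exact conditions are known for particular structures, such as differential
constraints \cite{FM}, fractional and nonlocal gradients \cite{CKS,KS} and double integrals
\cite{Elb}. The closest works are those of Stepanov and Zdorovtsev \cite{Ste,SZ}, which compare
the relaxation and the convexification of functionals with deviating arguments. To our
knowledge, no necessary condition was available for the class of operators of \cite{BOT}.

We show that, for $C^1$ Lagrangians with the growth considered in \cite{BOT}, the expected
compensation occurs for every operator exactly when $p=2\leq q$. For all other exponents there
is one operator, causal and of arbitrarily small norm, for which the conclusion of
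\cite{BOT} forces convexity in $(x_3,x_4)$. When $p=2\leq q$, we find the exact amount of
concavity that operators of a given norm allow, provided that the problem is scalar or $q=2$.
For $q>2$ it is larger than H\"older's inequality suggests, by a factor which comes from the
central limit theorem. For instance, given $c>0$, the scalar problem
\[
\min\Big\{\int_0^1 \dot u^2+u^2+2c\cos(K[\dot u])\,dt\ :\ u\in\W^{1,2},\ u(0)=0\Big\}
\]
has a solution for every $K:\L^2\to\L^4$ of norm at most $1$ if and only if $c\leq\sqrt3$.

Several ideas are borrowed from other subjects. Adding a lower semicontinuous quadratic form to
restore convexity goes back to Tartar \cite{Tar}. The necessity of such a multiplier, obtained
by separating two cones, is modelled on the S-procedure of robust control \cite{MT}. The
Gaussian behaviour of weakly null sequences is an instance of the subsequence principle
\cite{Ald}. Limiting variances, Gaussian moments and thinly supported copies of $\ell^2$ all
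appear in the study of subspaces of $\L^q$ in \cite{HOS}. Finally, the special role of the
exponent $2$ is related to the two-norm discrepancy of second order conditions \cite{Iof2}.

Section~\ref{s2} contains the sufficient conditions. In Section~\ref{s3} we derive a second
order necessary condition for a suitable class of operators. We use it in Section~\ref{s4} to
prove the two main results, Theorems~\ref{thmrigid} and \ref{thmnec}. Section~\ref{s5} gives an
explicit example and an application to fractional integrals, and Section~\ref{s6} lists what
remains open.

\section{Existence of minimizers under weak convexity assumptions}\label{s2}

Let us fix $a<b$, an integer $d\geq1$ and $1<p,q<\infty$, with conjugate exponents $p'$ and
$q'$. We use the following notation:
\begin{itemize}
\item $\L^s=\L^s(a,b;\R^d)$, with norm $\|\cdot\|_s$, and $\W^{1,p}=\W^{1,p}(a,b;\R^d)$;
\item $|\cdot|$ is the Euclidean norm or the Lebesgue measure, and $\e$ is a fixed unit vector
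of $\R^d$;
\item an \emph{operator} is a bounded linear map $K:\L^p\to\L^q$, unless other spaces are
specified. It is \emph{causal} if $K[v]=0$ on $(a,t)$ whenever $v=0$ on $(a,t)$;
\item $z_u=(u,K[u],\dot u,K[\dot u])$, an element of
$\X=\L^\infty\times\L^q\times\L^p\times\L^q$;
\item $\gamma_{s,m}=m^{-1/2}(\EE|G|^s)^{1/s}$, where $G$ is a standard Gaussian vector of $\R^m$.
\end{itemize}
Thus $\gamma_{2,m}=1$, $\gamma_{4,m}^2=\sqrt{1+2/m}$, and $1<\gamma_{q,m}\leq\gamma_{q,1}$ for $q>2$.

\subsection{Tonelli pairs}

\begin{definition}
Let $\Phi(x)=1+|x_2|^q+|x_3|^p+|x_4|^q$. A Lagrangian $L:(\R^d)^4\times[a,b]\to\R$ of class
$C^1$ is \emph{admissible} if, for some continuous function $c_0$,
\[
|L|\leq c_0(x_1)\Phi,\qquad |\partial_3L|\leq c_0(x_1)\Phi^{1/p'},\qquad
|\partial_4L|\leq c_0(x_1)\Phi^{1/q'} .
\]
\end{definition}

These bounds follow from the hypotheses of \cite[Proposition 1]{BOT}. \emph{All Lagrangians
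below are admissible.} By dominated convergence along subsequences:
\begin{equation}\label{nem}
z\mapsto\big(L,\partial_3L,\partial_4L\big)(z(\cdot),\cdot)\ \text{ is continuous from $\X$ to }
\L^1\times\L^{p'}\times\L^{q'} .
\end{equation}
Let us give a name to the conclusion of \cite[Theorem 1]{BOT}. As there, $\LL$ is coercive on
$\E$ if $\LL(u)\to+\infty$ when $u\in\E$ and $\|u\|_{\W^{1,p}}\to\infty$. This is automatic if
$\E$ is bounded.

\begin{definition}
We say that $(L,K)$ is a \emph{Tonelli pair} if $\LL$ has a minimizer on every nonempty weakly
closed set $\E\subset\W^{1,p}$ on which it is coercive.
\end{definition}

\begin{lemma}\label{lemlsc}
$(L,K)$ is a Tonelli pair if and only if $\LL$ is sequentially weakly lower semicontinuous on
$\W^{1,p}$.
\end{lemma}

\begin{proof}
Lower semicontinuity is sufficient by the direct method. If it fails, there are
$u_n\rightharpoonup u$ and $\ell\in\R$ with $\LL(u_n)<\ell<\LL(u)$ for all $n\geq1$. By
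\eqref{nem}, the segment $[u,u_n]$ contains a point $v_n$ with
$\LL(v_n)=\ell+2^{-n}(\LL(u)-\ell)$. Then $v_n\rightharpoonup u$, so
$\E=\{u,v_1,v_2,\dots\}$ is weakly compact. The infimum of $\LL$ on $\E$ is $\ell$, and it is
not attained.
\end{proof}

\subsection{A Gaussian estimate for weakly null sequences}

For $q\geq2$, let $\hat q=q/(q-2)\in(1,\infty]$ be the conjugate exponent of $q/2$.

We need the fundamental theorem on Young measures \cite[Chapter 6]{Ped}. A bounded sequence in
$\L^q(a,b;\R^m)$ has a subsequence $(y_n)$ generating a measurable family $(\nu_t)$ of
probability measures, in the following sense. For every Carath\'eodory function $F\geq0$,
\begin{equation}\label{young}
\liminf_n\int_a^bF(t,y_n(t))\,dt\geq\int_a^b\!\!\int F(t,y)\,d\nu_t(y)\,dt .
\end{equation}
If $F(\cdot,y_n)$ is uniformly integrable, then the limit exists and equality holds, whatever
the sign of $F$.

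\begin{lemma}\label{lemgauss}
Let $q\geq2$, let $K:\L^2\to\L^q(a,b;\R^m)$ be linear and bounded, and let
$\lambda\in\L^{\hat q}(a,b;\R^+)$. If $h_n\rightharpoonup0$ in $\L^2$, then
\[
\liminf_n\Big(\frac{\|K\|^2}{\gamma_{q,m}^2}\,\|\lambda\|_{\hat q}\,\|h_n\|_2^2
-\int_a^b\lambda\,|K[h_n]|^2\,dt\Big)\geq0 .
\]
\end{lemma}

\begin{proof}
For $q=2$ this is immediate, so let $q>2$. Let us pass to a subsequence which realizes the lower
limit, for which $\|h_n\|_2\to\ell$, and for which $K[h_n]$ generates $(\nu_t)$. For almost
every $t$, the measure $\nu_t$ has a finite $q$th moment, and it is centered because
$K[h_n]\rightharpoonup0$. Let $\Sigma(t)$ be its covariance matrix and
$\sigma(t)^2=\operatorname{tr}\Sigma(t)$. Since $\hat q<\infty$, H\"older's inequality shows that
$\lambda|K[h_n]|^2$ is uniformly integrable. Hence
$\int\lambda|K[h_n]|^2\to\int\lambda\sigma^2\leq\|\lambda\|_{\hat q}\|\sigma\|_q^2$, and it is
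enough to prove that
\begin{equation}\label{sigma}
\gamma_{q,m}\|\sigma\|_q\leq\|K\|\,\ell .
\end{equation}

Let $\nu_t^{*N}$ be the $N$th convolution power of $\nu_t$. We claim that, for all $N\geq0$ and
all $v\in\L^2$,
\begin{equation}\label{conv}
\int_a^b\!\!\int|K[v](t)+y|^q\,d\nu_t^{*N}(y)\,dt\leq\|K\|^q\big(\|v\|_2^2+N\ell^2\big)^{q/2}.
\end{equation}
For $N=0$ this is the boundedness of $K$. Assume it for $N$ and apply it to $v+h_n$. On the
right, $\|v+h_n\|_2^2\to\|v\|_2^2+\ell^2$. On the left, use \eqref{young} with
$F(t,w)=\int|K[v](t)+w+y|^q\,d\nu_t^{*N}(y)$. This gives \eqref{conv} for $N+1$.

Now take $v=0$, divide by $N^{q/2}$ and let $N\to\infty$. The central limit theorem and Fatou's
lemma give
\[
\int_a^b\EE|\Sigma(t)^{1/2}G|^q\,dt\leq\|K\|^q\ell^q .
\]
The integrand equals $\EE(\sum_is_iG_i^2)^{q/2}$, where the $s_i$ are the eigenvalues of
$\Sigma(t)$. This is a convex symmetric function of $(s_1,\dots,s_m)$, so it does not increase
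when every $s_i$ is replaced by $\sigma(t)^2/m$. It is therefore at least
$\gamma_{q,m}^q\sigma(t)^q$, which proves \eqref{sigma}.
\end{proof}

\subsection{A Tonelli-type theorem}

\begin{definition}
Let $p=2\leq q$ and $\mu>0$. We say that $L$ satisfies $(\mathrm C_\mu)$ if there exists
$\lambda\in\L^{\hat q}(a,b;\R^+)$ such that
\[
(x_3,x_4)\longmapsto L(x_1,x_2,x_3,x_4,t)+\lambda(t)|x_4|^2-\mu\|\lambda\|_{\hat q}\,|x_3|^2
\]
is convex for almost every $t$ and all $(x_1,x_2)$.
\end{definition}

The choice $\lambda=0$ corresponds to convexity in $(x_3,x_4)$. When $q=2$, one may always take
$\lambda$ constant. The first case below is a routine variant of \cite[Theorem 4]{BOT} and of
\cite{Iof}, included for completeness.

\begin{theorem}\label{thmsuf}
$(L,K)$ is a Tonelli pair in each of the following cases:
\begin{itemize}
\item[(i)] $L$ is convex in $(x_3,x_4)$;
\item[(ii)] $p=2\leq q$, $L$ satisfies $(\mathrm C_\mu)$ and $\|K\|^2\leq\gamma_{q,d}^2\,\mu$.
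\end{itemize}
\end{theorem}

\begin{proof}
Let $u_n\rightharpoonup u$ in $\W^{1,p}$, $h_n=\dot u_n-\dot u$ and
$z_n=(u_n,K[u_n],\dot u,K[\dot u])$. Since $u_n\to u$ uniformly, $z_n\to z_u$ in $\X$. The
tangent inequality for convex functions gives
\begin{equation}\label{tangent}
\LL(u_n)\geq\int_a^b L(z_n,t)+\partial_3L(z_n,t)\cdot h_n+\partial_4L(z_n,t)\cdot K[h_n]\,dt+R_n ,
\end{equation}
with $R_n=0$ in case (i) and $R_n=\mu\|\lambda\|_{\hat q}\|h_n\|_2^2-\int\lambda|K[h_n]|^2$ in
case (ii). By \eqref{nem}, and because $h_n$ and $K[h_n]$ are weakly null, the integral in
\eqref{tangent} tends to $\LL(u)$. By Lemma~\ref{lemgauss}, $\liminf R_n\geq0$. We conclude with
Lemma~\ref{lemlsc}.
\end{proof}

\section{A second order necessary condition}\label{s3}

The $2^n$ equal parts of $(a,b)$ are the \emph{dyadic intervals of generation $n$}. A
\emph{step function} of generation $n$ is a map which is constant on each of them. The
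Rademacher function $r_n$ takes on them the values $1$ and $-1$ alternately. If $g$ is a step
function of generation $n_0$, then
\begin{equation}\label{orth}
\int_a^b g\,r_nr_{n'}\,dt=0\qquad\text{whenever } n\neq n' \text{ and } \max(n,n')>n_0 .
\end{equation}
Moreover, for $1<s<\infty$ and every real sequence $(a_n)\in\ell^2$,
\begin{equation}\label{khin}
\Big\|g\sum_{n>n_0}a_nr_n\Big\|_s\leq\max(1,\gamma_{s,1})\,\|g\|_s\Big(\sum_n a_n^2\Big)^{1/2}.
\end{equation}
This is Khintchine's inequality with Haagerup's constant \cite{Haa}, applied on each interval of
generation $n_0$. Finally, for $j\geq1$, let us set
\[
Z_j=\big(a+2^{-j}(b-a),\,a+2^{1-j}(b-a)\big).
\]

\subsection{Free operators}

In order to test $L$ at an arbitrary point, we must be able to prescribe $K[u]$ and $K[\dot u]$.
A small perturbation of $K$ allows us to do this by changing $u$ only near $a$.

\begin{definition}
An operator $K$ is \emph{free} if, for every $\delta\in(0,b-a)$, the pairs
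$(K[\omega],K[\dot\omega])$, with $\omega$ smooth and compactly supported in $(a,a+\delta)$, are
dense in $\L^q\times\L^q$.
\end{definition}

\begin{lemma}\label{lemfree}
Let $S$ be an operator which, for all large odd $j$, vanishes on the functions supported in
$Z_j$. For every $\varepsilon>0$ there is a compact causal operator $T$ such that
$\|T\|<\varepsilon$ and $S+T$ is free.
\end{lemma}

\begin{proof}
Let us take a sequence indexed by the odd integers, dense in the unit ball of $\L^q$, in which
every term is repeated infinitely often. Let $e_j$ be its $j$th term multiplied by the indicator
function of $(\sup Z_j,b)$. Every tail of $(e_j)$ is still dense in the unit ball. We set
\[
\theta_j(v)=\int_{Z_j}(t-a)\,v(t)\cdot\e\,dt,\qquad
T[v]=\varepsilon'\sum_{j\text{ odd}}2^{-j}\theta_j(v)\,e_j .
\]
The series converges in operator norm. Thus $T$ is compact and causal, and
$\|T\|<\varepsilon$ for small $\varepsilon'>0$. If $\omega$ is smooth and compactly supported in
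$Z_j$, with $j$ odd and large, then
\[
\big((S+T)[\omega],(S+T)[\dot\omega]\big)=\varepsilon'2^{-j}\big(\theta_j(\omega)e_j,\theta_j(\dot\omega)e_j\big).
\]
The functionals $\theta_j(\omega)$ and $\theta_j(\dot\omega)=-\int\omega\cdot\e$ are linearly
independent. Hence the linear space of pairs in the definition of a free operator contains
$\R e_j\times\R e_j$ for all large odd $j$, and so it is dense.
\end{proof}

\subsection{An integrated Legendre-type inequality}

A \emph{mollifier} is an even, smooth, compactly supported probability density $\rho$ on
$(\R^d)^2$. Let us define
\begin{align*}
L_\rho(x,t)&=\int L(x_1,x_2,x_3+y_3,x_4+y_4,t)\,\rho(y)\,dy,\\
Q_\rho(x,t;\xi,\eta)&=\frac12\int L(x_1,x_2,x_3+y_3,x_4+y_4,t)\,\partial^2_{(\xi,\eta)}\rho(y)\,dy ,
\end{align*}
where $\partial_{(\xi,\eta)}$ is the derivative in the direction $(\xi,\eta)$. Then $Q_\rho$ is
continuous, and it is half the Hessian form of $L_\rho$ in $(x_3,x_4)$. Letting $\rho$
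concentrate at $0$, we see that $L(\cdot,t)$ is convex in $(x_3,x_4)$ if and only if
$Q_\rho(\cdot,t;\cdot,\cdot)\geq0$ for every $\rho$.

\begin{proposition}\label{propleg}
Suppose that:
\begin{itemize}
\item $K$ is free and $(L,K)$ is a Tonelli pair;
\item $f,g:(a,b)\to\R^d$ are step functions which vanish near $a$;
\item $\|K[fr_n]-gr_n\|_q\to0$ along an infinite set of integers $n$.
\end{itemize}
Then, for every $u\in C^1([a,b];\R^d)$, all step functions $w_2,w_4$, and every step function
$t\mapsto\rho_t$ with values in the set of mollifiers,
\begin{equation}\label{leg}
\int_a^bQ_{\rho_t}(u,w_2,\dot u,w_4,t;f,g)\,dt\geq0 .
\end{equation}
\end{proposition}

\begin{proof}
Let $\zeta=(0,0,f,g)$, $s>0$ and
\[
D(x,t)=\tfrac12L(x+s\zeta(t),t)+\tfrac12L(x-s\zeta(t),t)-L(x,t).
\]
There is $\delta>0$ such that $D(\cdot,t)=0$ for $t<a+\delta$.

\emph{Step 1.} Let $v\in\W^{1,p}$ and $v_n(t)=v(t)+s\int_a^tfr_n$, with $n$ in the given infinite
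set. Then $v_n\rightharpoonup v$, and $z_{v_n}=z_n+sr_n\zeta$ with $z_n\to z_v$ in $\X$. Since
$r_n=\pm1$,
\[
L(z_{v_n},t)=\frac{1+r_n}2\,L(z_n+s\zeta,t)+\frac{1-r_n}2\,L(z_n-s\zeta,t).
\]
By \eqref{nem}, and because $r_n\to0$ weakly-$*$ in $\L^\infty$, we get
$\LL(v_n)\to\LL(v)+\int D(z_v,t)\,dt$. Lemma~\ref{lemlsc} gives $\int D(z_v,t)\,dt\geq0$.

\emph{Step 2.} Let us apply Step 1 to $v+\omega$, with $\omega$ smooth and compactly supported in
$(a,a+\delta)$. Since $D$ vanishes on that interval,
\[
\int_a^bD\big(v,K[v]+K[\omega],\dot v,K[\dot v]+K[\dot\omega],t\big)\,dt\geq0 .
\]
As $K$ is free, \eqref{nem} yields
\begin{equation}\label{decoupled}
\int_a^bD(v,\tilde w_2,\dot v,\tilde w_4,t)\,dt\geq0\qquad
\text{for all } v\in\W^{1,p} \text{ and } \tilde w_2,\tilde w_4\in\L^q .
\end{equation}

\emph{Step 3.} For each of the finitely many values $\rho$ of $\rho_t$, let
$Y_\rho:\R\to(\R^d)^2$ be a bounded $1$-periodic Borel map whose law on $(0,1)$ has density
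$\rho$. Put $(Y_3^j,Y_4^j)(t)=Y_{\rho_t}(jt)$, and use \eqref{decoupled} with
\[
v(t)=u(t)+\int_a^tY_3^j,\qquad \tilde w_2=w_2,\qquad \tilde w_4=w_4+Y_4^j .
\]
Mollifiers have mean zero, so $v\to u$ uniformly as $j\to\infty$. On each interval where the
step functions are constant, $D$ is uniformly continuous on bounded sets. Periodic averaging
therefore gives, with $z=(u,w_2,\dot u,w_4)$,
\[
\int_a^b\tfrac12L_{\rho_t}(z+s\zeta,t)+\tfrac12L_{\rho_t}(z-s\zeta,t)-L_{\rho_t}(z,t)\,dt\geq0 .
\]
Dividing by $s^2$ and letting $s\to0$, we obtain \eqref{leg}.
\end{proof}

\section{Optimality of the convexity assumptions}\label{s4}

\subsection{Rigid operators}

\begin{definition}
An operator $K$ is \emph{rigid} if, for every admissible $L$, the pair $(L,K)$ is a Tonelli pair
if and only if $L$ is convex in $(x_3,x_4)$.
\end{definition}

\begin{theorem}\label{thmrigid}
Rigid operators exist if and only if $p\neq2$ or $q<2$. In that case, for every compact operator
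$K_0$ and every $\varepsilon>0$, there is a rigid operator $K$ with $\|K-K_0\|<\varepsilon$. If
$K_0$ is causal, then $K$ can be chosen causal.
\end{theorem}

The operator will read an oscillation of $\dot u$ on an interval $A$ and copy it onto a later
interval $B$. On $B$, the pair $(\dot u,K[\dot u])$ can then oscillate in any direction. The
point is to make the oscillation on $A$ cost almost nothing. For $p>2$ we take $A$ very short,
and for $q<2$ we take $B$ very short. For $p<2$ we place the oscillation at large values of
$\dot u$, where $L$ is almost flat on average.

\begin{proof}
Let $p=2\leq q$ and let $K$ be any operator. For small $c>0$, the nonconvex Lagrangian
$|x_3|^2+2c\cos(x_4\cdot\e)$ satisfies Theorem~\ref{thmsuf}(ii) with $\lambda=c$. So $K$ is not
rigid. From now on, $p\neq2$ or $q<2$.

\emph{Step 1: choice of the intervals.} Let us choose triples $(I_j,\xi_j,\eta_j)_{j\geq1}$,
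where $I_j$ is a dyadic interval lying to the right of $Z_{2j}$ and
$\xi_j,\eta_j\in\mathbb Q^d$. Since $Z_{2j}$ shrinks to $a$, we can arrange that every triple
$(I,\xi,\eta)$ with $I$ dyadic, $a\notin\bar I$ and $\xi,\eta\in\mathbb Q^d$ occurs infinitely
often. Given $\varepsilon'>0$, we claim that there are dyadic intervals $A_j\subset Z_{2j}$ and
$B_j\subset I_j$, and numbers $M_j>0$, such that
\begin{equation}\label{choice}
\pi_j:=\frac{|\eta_j|\,|B_j|^{1/q}}{M_j|A_j|^{1/p}}\leq\varepsilon'2^{-j}
\qquad\text{and, if } p\geq2,\qquad M_j^2|A_j|=\frac{|B_j|}j .
\end{equation}
If $p<2$, take $M_j$ large. If $p\geq2$, define $M_j$ by the last equality. Then
\[
\pi_j=\sqrt j\;|\eta_j|\,|B_j|^{\frac1q-\frac12}\,|A_j|^{\frac12-\frac1p},
\]
which we make small by shrinking $A_j$ if $p>2$, and by shrinking $B_j$ if $q<2$.

\emph{Step 2: the operator.} Let $N_1,N_2,\dots$ be disjoint infinite sets of integers, the
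elements of $N_j$ being larger than the generations of $A_j$ and $B_j$. We define the causal
operators
\[
S_j[v]=\frac1{M_j|A_j|}\sum_{n\in N_j}\Big(\int_{A_j}r_n\,v\cdot\e\,dt\Big)\,\eta_j\un_{B_j}r_n .
\]
By \eqref{khin} with $s=p'$ and duality, the sequence of integrals has $\ell^2$-norm at most
$C|A_j|^{1/p'}\|v\|_p$. By \eqref{khin} with $s=q$, it follows that $\|S_j\|\leq C\pi_j$, where
$C$ denotes constants depending only on $p$ and $q$. Hence $S=\sum_jS_j$ is causal and
$\|S\|\leq C\varepsilon'$. Put
\[
f_j=M_j\,\e\,\un_{A_j}+\xi_j\un_{B_j},\qquad g_j=\eta_j\un_{B_j}.
\]
Let $n\in N_j$. By \eqref{orth}, $S_i[f_jr_n]=0$ for $i\neq j$. Since $A_j\cap B_j=\emptyset$, we
also have $S_j[f_jr_n]=g_jr_n$. Therefore $S[f_jr_n]=g_jr_n$.

Let $K_\delta[v]=K_0[\un_{(a+\delta,b)}v]$. This operator is compact, and it is causal if $K_0$
is. Unit vectors of $\L^p$ supported in $(a,a+\delta)$ tend weakly to $0$ as $\delta\to0$, so
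$\|K_\delta-K_0\|\to0$. The operator $K_\delta+S$ satisfies the hypothesis of
Lemma~\ref{lemfree}. Choosing $\delta$, $\varepsilon'$ and $\|T\|$ small, we obtain a free operator
\[
K=K_\delta+S+T,\qquad\|K-K_0\|<\varepsilon ,
\]
which is causal if $K_0$ is. Since $K_\delta+T$ is compact, $\|K[f_jr_n]-g_jr_n\|_q\to0$ along
$N_j$, for every $j$.

\emph{Step 3: rigidity.} Convexity is sufficient by Theorem~\ref{thmsuf}(i). Conversely, assume
that $(L,K)$ is a Tonelli pair and that $L$ is not convex in $(x_3,x_4)$. By continuity,
$Q_\rho(x,t_0;\xi,\eta)<0$ for some mollifier $\rho$, some $x$, some $t_0\in(a,b)$ and some
$\xi,\eta\in\mathbb Q^d$. Let
\[
u(t)=x_1+(t-t_0)x_3,\qquad z(t)=(u(t),x_2,x_3,x_4).
\]
There are $\beta>0$ and a dyadic interval $I$ with $a\notin\bar I$ such that
$Q_\rho(z(t),t;\xi,\eta)\leq-\beta$ on $I$.

For $R\geq1$, consider the mollifier $\rho^R(y)=R^{-d}\rho(y_3/R,y_4)$. The growth of $L$ gives
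\[
\big|Q_{\rho^R}(z(t),t;\e,0)\big|
=\frac1{2R^2}\Big|\int L(u(t),x_2,x_3+Ry_3,x_4+y_4,t)\,\partial^2_{(\e,0)}\rho(y)\,dy\Big|
\leq C'R^{p-2},
\]
with $C'$ independent of $t$ and $R$. Let $j$ be such that $(I_j,\xi_j,\eta_j)=(I,\xi,\eta)$. We
apply Proposition~\ref{propleg} to $(f_j,g_j)$, with $w_2=x_2$ and $w_4=x_4$, and with
$\rho_t=\rho^R$ on $A_j$ and $\rho_t=\rho$ elsewhere. We get
\[
\beta|B_j|\leq C'R^{p-2}M_j^2|A_j| .
\]
If $p<2$, let $R\to\infty$ with $j$ fixed. If $p\geq2$, take $R=1$; then \eqref{choice} gives
$\beta\leq C'/j$ for infinitely many $j$. In both cases this contradicts $\beta>0$.
\end{proof}

\subsection{The case $p=2\leq q$}

For these exponents the norm of the operator matters, and Theorem~\ref{thmsuf}(ii) has the
following converse.

\begin{theorem}\label{thmnec}
Let $p=2\leq q$ and $\kappa>0$. If $(L,K)$ is a Tonelli pair for every operator with
$\|K\|\leq\kappa$, then $L$ satisfies $(\mathrm C_\mu)$ with $\mu=\kappa^2/\gamma_{q,1}^2$.
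\end{theorem}

\begin{proof}
\emph{Step 1.} We claim that \eqref{leg} holds for all step functions $f,g$ which vanish near $a$
and satisfy $\|g\|_q^2<\mu\|f\|_2^2$. Let $n_0$ be a common generation of $f$ and $g$, and set
\[
S[v]=\frac1{\|f\|_2^2}\sum_{n>n_0}\Big(\int_a^br_n\,v\cdot f\,dt\Big)\,g\,r_n .
\]
The functions $fr_n$, $n>n_0$, are orthogonal, so $S[fr_n]=gr_n$. Bessel's inequality and
\eqref{khin} give $\|S\|\leq\gamma_{q,1}\|g\|_q/\|f\|_2<\kappa$. By Lemma~\ref{lemfree}, there is a
compact operator $T$ such that $K=S+T$ is free and $\|K\|\leq\kappa$. The claim follows from
Proposition~\ref{propleg}.

\emph{Step 2.} Let us consider finitely many mollifiers $\rho_i$, points $x^i\in(\R^d)^4$,
vectors $\xi_i,\eta_i\in\R^d$ and scalar step functions $\varphi_i\geq0$. We associate with them
\begin{equation}\label{triple}
\alpha=\sum_i\int_a^b\varphi_i(t)\,Q_{\rho_i}(x^i,t;\xi_i,\eta_i)\,dt,\qquad
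\beta=\sum_i|\xi_i|^2\int_a^b\varphi_i\,dt,\qquad
V=\sum_i|\eta_i|^2\varphi_i .
\end{equation}
We claim that
\begin{equation}\label{implication}
\|V\|_{q/2}<\mu\beta\quad\Longrightarrow\quad\alpha\geq0 .
\end{equation}
By continuity, we may assume that no $\eta_i$ is zero. Let $n$ be large, so that every
$\varphi_i$ is constant on each dyadic interval $I$ of generation $n$. On such an interval, and
for the indices $i$ with $\varphi_i>0$, put $\theta_i=|\eta_i|^2\varphi_i/V$. If there is such an
index, the $\theta_i$ add up to $1$. We choose disjoint closed intervals $I_i$ with dyadic
endpoints, contained in the interior of $I$, such that
\[
(1-\tfrac1n)\,\theta_i|I|\leq|I_i|\leq\theta_i|I| .
\]
Let $(f,g)=(\varphi_i/\theta_i)^{1/2}(\xi_i,\eta_i)$ on each $I_i$, and $(f,g)=0$ elsewhere. Then
\[
|g|^2\leq V,\qquad\|f\|_2^2\geq(1-\tfrac1n)\beta ,
\]
so Step 1 applies when $n$ is large.

The intervals $I_i$, for all $I$ and $i$, are closed, disjoint and finite in number. Hence there
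is $u\in C^1$ which, on each $I_i$, is affine with slope $x_3^i$ and takes the value $x_1^i$ at
the left endpoint. We also take $(w_2,w_4,\rho_t)=(x_2^i,x_4^i,\rho_i)$ on $I_i$. Inequality
\eqref{leg} becomes
\[
\sum_I\sum_i\frac{\varphi_i}{\theta_i}\int_{I_i}
Q_{\rho_i}(u(t),x_2^i,x_3^i,x_4^i,t;\xi_i,\eta_i)\,dt\geq0 .
\]
On $I_i$ we have $|u-x_1^i|\leq|x_3^i|\,|I|$, and the weight $\varphi_i|I_i|/\theta_i$ lies
between $(1-\frac1n)\varphi_i|I|$ and $\varphi_i|I|$. By uniform continuity, the left-hand side
tends to $\alpha$ as $n\to\infty$. This proves \eqref{implication}.

\emph{Step 3.} The triples \eqref{triple} form a convex cone $\mathcal C$ in
$\R\times\R\times\L^{q/2}(a,b;\R)$. By \eqref{implication}, it does not meet the nonempty open
convex cone
\[
\mathcal O=\{(\alpha,\beta,V):\ \alpha<0,\ \|V\|_{q/2}<\mu\beta\}.
\]
By the Hahn--Banach theorem, there is a nonzero
$(\tau_0,\tau_1,\lambda)\in\R\times\R\times\L^{\hat q}(a,b;\R)$ such that
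\[
\tau_0\alpha-\tau_1\beta+\int_a^b\lambda V\,dt
\]
is nonnegative on $\mathcal C$ and nonpositive on the closure of $\mathcal O$. This closure
contains $(-1,0,0)$ and all $(0,1,V)$ with $\|V\|_{q/2}\leq\mu$. Hence $\tau_0\geq0$ and
$\tau_1\geq\mu\|\lambda\|_{\hat q}$.

In \eqref{triple}, let us now take a single term, with $\varphi_1$ the indicator function of a
dyadic interval, and let this interval shrink. At every Lebesgue point $t$ of $\lambda$ we obtain
\[
\tau_0\,Q_\rho(x,t;\xi,\eta)-\tau_1|\xi|^2+\lambda(t)|\eta|^2\geq0
\qquad\text{for all }\rho,\ x,\ \xi,\ \eta .
\]
If $\tau_0=0$, the choice $\eta=0$ gives $\tau_1\leq0$. Then $\tau_1=0$ and $\lambda=0$, which is
excluded. So we may assume that $\tau_0=1$. With $\lambda^+=\max(\lambda,0)$, we conclude that
\[
Q_\rho(x,t;\xi,\eta)+\lambda^+(t)|\eta|^2-\mu\|\lambda^+\|_{\hat q}\,|\xi|^2\geq0 .
\]
Thus $L_\rho+\lambda^+(t)|x_4|^2-\mu\|\lambda^+\|_{\hat q}|x_3|^2$ is convex in $(x_3,x_4)$ for
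every $\rho$. Letting $\rho$ concentrate at $0$, we get $(\mathrm C_\mu)$.
\end{proof}

Since $\gamma_{q,d}=\gamma_{q,1}$ when $d=1$ or $q=2$, Theorems~\ref{thmsuf} and \ref{thmnec}
give an exact answer in these cases.

\begin{corollary}\label{cor}
Let $p=2\leq q$ and $\kappa>0$, and suppose that $d=1$ or $q=2$. Then $(L,K)$ is a Tonelli pair
for every operator with $\|K\|\leq\kappa$ if and only if $L$ satisfies $(\mathrm C_\mu)$ with
\[
\mu=\frac{\kappa^2}{\gamma_{q,1}^2}
=\frac{\kappa^2}2\left(\frac{\sqrt\pi}{\Gamma\big(\frac{q+1}2\big)}\right)^{2/q}.
\]
\end{corollary}

\section{Examples}\label{s5}

\subsection{A problem with an initial condition}

The sets $\E$ produced by Lemma~\ref{lemlsc} are rather special. Let us show that the same
thresholds appear on the standard set $\W^{1,2}_a=\{u\in\W^{1,2}:u(0)=0\}$ of \cite{BOT}. We take
$[a,b]=[0,1]$, $p=2$, $c>0$ and $1\leq m\leq d$, and we consider
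\begin{equation}\label{example}
L(x,t)=|x_3|^2+|x_1|^2+2c\sum_{i=1}^m\big(\cos x_{4,i}-1\big),
\end{equation}
where $x_{4,i}$ is the $i$th coordinate of $x_4$. This Lagrangian is admissible, and $\LL$ is
coercive on $\W^{1,2}$.

\begin{proposition}\label{propex}
Let $\kappa>0$ and let $L$ be given by \eqref{example}.
\begin{itemize}
\item If $q\geq2$ and $c\kappa^2\leq\gamma_{q,m}^2$, then $(L,K)$ is a Tonelli pair whenever
$\|K\|\leq\kappa$. In particular, $\LL$ has a minimizer on $\W^{1,2}_a$.
\item Otherwise, there is an operator of norm $\kappa$ for which $\LL$ has no minimizer on
$\W^{1,2}_a$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\Pi$ be the projection onto the first $m$ coordinates. Since
$L+c|\Pi x_4|^2-|x_3|^2$ is convex in $(x_3,x_4)$, inequality \eqref{tangent} holds with
$R_n=\|h_n\|_2^2-c\|\Pi K[h_n]\|_2^2$. In the first case, Lemma~\ref{lemgauss} applied to
$\Pi K$ and $\lambda=c$ gives $\liminf R_n\geq0$, so $\LL$ is sequentially weakly lower
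semicontinuous.

In the second case, there is $\ell\in(0,1]$ with $c\kappa^2\ell^{1-2/q}>\gamma_{q,m}^2$: take
$\ell=1$ if $q\geq2$, and $\ell$ small if $q<2$. Let $(G_n)$ be independent standard Gaussian
vectors of $\R^m\times\{0\}\subset\R^d$, defined on $(0,\ell)$ with its normalized measure and
extended by $0$. Let $(h_n)$ be an orthonormal basis of $\L^2$, and set
\[
K[v]=\tau\sum_n\Big(\int_0^1v\cdot h_n\,dt\Big)G_n,\qquad
\tau=\frac{\kappa}{\ell^{1/q}\sqrt m\,\gamma_{q,m}} .
\]
On $(0,\ell)$, the function $K[v]$ has the same law as $\tau\|v\|_2G_1$. Hence
$\|K[v]\|_q=\kappa\|v\|_2$, and
\[
\LL(u)=\|u\|_2^2+F(\|\dot u\|_2^2),\qquad F(s)=s-2cm\ell\big(1-e^{-\tau^2s/2}\big).
\]
We have $F'(0)=1-c\kappa^2\ell^{1-2/q}/\gamma_{q,m}^2<0$. So $F$ attains a negative minimum on
$\R^+$ at some $s_0$. The functions $u_n(t)=\sqrt{s_0}\int_0^th_n$ tend uniformly to $0$, so the
infimum of $\LL$ on $\W^{1,2}_a$ is $F(s_0)<0$. A minimizer would satisfy $\|u\|_2=0$, which is
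impossible since $\LL(0)=0$.
\end{proof}

The case $d=m=1$, $q=4$ and $\kappa=1$ is the example of the introduction. For $q\geq2$, the
Lagrangian \eqref{example} satisfies $(\mathrm C_\mu)$ if and only if $c\mu\leq1$. Indeed,
convexity holds exactly when $\lambda\geq c$ almost everywhere and
$\mu\|\lambda\|_{\hat q}\leq1$. Consequently, in every dimension:
\begin{itemize}
\item taking $m=d$, the constant $\gamma_{q,d}$ in Theorem~\ref{thmsuf} cannot be increased;
\item taking $m=1$, the constant $\gamma_{q,1}$ in Theorem~\ref{thmnec} cannot be decreased.
\end{itemize}

\subsection{Perturbations of the Riemann--Liouville integral}

Let $q=p$ and $0<\alpha<1$, and let $K_0=I^{1-\alpha}_{a+}$ be the left Riemann--Liouville
integral, so that $K_0[\dot u]$ is the Caputo derivative of order $\alpha$. This operator is
causal. It is also compact, being a convolution with an integrable function on a bounded
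interval. For a compact operator, convexity in $x_3$ alone is sufficient: in the proof of
Theorem~\ref{thmsuf}, one takes $K_0[\dot u_n]$ as the last entry of $z_n$.

If $p\neq2$, Theorem~\ref{thmrigid} shows that this gain is unstable. After one arbitrarily small
causal perturbation of $K_0$, no admissible Lagrangian which is nonconvex in $(x_3,x_4)$ gives a
Tonelli pair. If $p=2$, on the contrary, a Lagrangian satisfying $(\mathrm C_\mu)$ gives a
Tonelli pair with every $K$ such that $\|K-K_0\|^2\leq\mu$. Indeed, $K_0[h_n]\to0$ in $\L^2$ in
the proof of Theorem~\ref{thmsuf}, so Lemma~\ref{lemgauss} can be applied to $K-K_0$.

\section{Conclusion and perspectives}\label{s6}

Suppose that only the exponents and a bound on the norm of $K$ are known, as in \cite{BOT}. For
admissible Lagrangians, the weakest hypothesis giving a Tonelli pair is then convexity in
$(x_3,x_4)$ if $p\neq2$ or $q<2$. It is the condition of Corollary~\ref{cor} if $p=2\leq q$ and
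either $d=1$ or $q=2$. Three questions remain open.
\begin{itemize}
\item For $p=2<q$ and $d\geq2$, we have not characterized the Lagrangians which work for all
operators of norm at most $\kappa$. We only know that they satisfy $(\mathrm C_\mu)$ with
$\mu=\kappa^2/\gamma_{q,1}^2$, that $(\mathrm C_\mu)$ with $\mu=\kappa^2/\gamma_{q,d}^2$ is
sufficient, and that neither constant can be improved.
\item For $p\neq2$ or $q<2$, rigid operators approximate every compact operator. We do not know
whether they are dense among all operators.
\item Theorem~\ref{thmnec} uses operators which are not causal. For causal operators, a weaker
condition than $(\mathrm C_\mu)$ may be the right one.
\end{itemize}

\end{document}
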